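# A Duality Formula for Linear Complementarity and Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality theorem of Fukuda and Terlaky says that exactly one of a primal and a dual complementarity problem is solvable, provided that each side satisfies one of two sign conditions. We ask what the dual side says when these conditions fail, and which of them are needed. Call a dual vector *balanced* if its negative entries come in complementary pairs. For every oriented matroid, we prove that the bounded balanced covectors satisfy Morse relations with the homology of the primal solution set. In particular, they determine its Euler characteristic and bound its Betti numbers. It follows that either one of the two conditions on sign-preserving vectors implies the duality theorem by itself. We also characterize by a sign condition the square matrices for which every feasible problem has a nonempty acyclic solution set; they include the row sufficient matrices. Finally we show that, for general rational subspaces, neither of the two conditions on sign-reversing vectors gives by itself a good characterization of solvability, unless the polynomial hierarchy collapses.

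## 1 Introduction

For a real $n\times n$ matrix $A$ and an $n$-vector $b$, the linear complementarity problem (LCP) asks for a solution of

$$w = Az+b,\quad z\ge 0,\quad w\ge 0,\quad z^Tw=0. \tag{1.1}$$

The problem is *feasible* if the first three conditions can be met.

Deciding whether (1.1) is solvable is NP-complete [6], so a theorem of the alternative can be expected only under some hypothesis. Cottle, Pang and Venkateswaran [8] found two such hypotheses which depend on signs only. Column sufficient matrices are exactly those with convex solution sets, and for row sufficient matrices every feasible problem is solvable. Todd [19] had earlier placed the LCP in the setting of oriented matroids.

Fukuda and Terlaky [10] joined these two lines. They attached a dual problem to any linear subspace or oriented matroid, and proved that exactly one of the two problems is solvable. Their hypothesis has an unusual form: there are four sign conditions, two on each side, and one from each side must hold. Later work [9, 12] removed the need to check sufficiency in advance, by allowing a violation of it as a third outcome. The theorem is still in use for interior-point methods [16].

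These results draw no conclusion about the problem once a violation has been found. In this paper we ask what the violations say about the solutions, and what each of the four conditions gives on its own. We obtain three results.

The first is a formula which holds for every oriented matroid. It singles out the dual vectors whose negative entries come in pairs, and shows that they behave like the critical points of a Morse function on the primal solution set. Three of the four cases of the duality theorem follow, each with half of its hypothesis removed.

The second is a converse for matrices. The absence of such vectors with a negative entry characterizes the matrices whose feasible problems all have nonempty acyclic solution sets. This is a counterpart of the convexity theorem of [8]. For $P_0$-matrices, connectedness of the solution set is known when it has a bounded component. Jones and Gowda conjectured it for all $P_0$-matrices whose feasible problems are solvable; see [13, 17]. Our result gives connectedness, and the vanishing of all higher homology, for a class properly containing the row sufficient matrices, with no boundedness assumption.

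The third concerns the remaining case of the duality theorem, which uses the two conditions on sign-reversing vectors. Here neither half can be removed, even if one accepts an entirely different certificate of unsolvability. For one half this follows from a reduction of Chung [6]. For the other half, which makes the solution set convex, we give a new reduction from unambiguous satisfiability.

The existence proof of [8] minimizes a quadratic function, which an oriented matroid does not provide. We use topology instead, as was done for the colorful Carathéodory theorem by Kalai and Meshulam [14], Holmsen [11], and more recently in [4, 5]. On the level of Euler characteristics, our formula is related to the valuation property of polarity, due to Lawrence [15].

## 2 LCP Duality Formula

We use the notation of [10]. Vectors of $R^{2n+1}$ are written $x=(x_0,x_1,\dots,x_{2n})$, and the indices $i$ and $n+i$ form a *complementary pair* for $i=1,\dots,n$. For a linear subspace $V$ of $R^{2n+1}$, let

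$$\mathrm{Sol}(V)=\{x\in V \mid x\ge 0,\ x_0=1,\ x_ix_{n+i}=0 \text{ for } i=1,\dots,n\}. \tag{2.2}$$

The *primal* problem is to find a point of $\mathrm{Sol}(V)$, and the *dual* problem is to find a point of $\mathrm{Sol}(V^\perp)$. By orthogonality, they are never both solvable. The LCP (1.1) is the primal problem of

$$V(A,b)=\{(x_0,z,w)\mid w=Az+x_0b\},\qquad V(A,b)^\perp=\{(-b^Tu,\,-A^Tu,\,u)\mid u\in R^n\}. \tag{2.3}$$

A vector $x$ is *strictly sign-preserving* (s.s.p.) if the products $x_ix_{n+i}$ are all nonnegative and not all zero. It is *strictly sign-reversing* (s.s.r.) if they are all nonpositive and not all zero. The four conditions of [10] are:

- **(SR)** $V$ has no s.s.r. vector $x$ with $x_0=0$;
- **(SP)** $V$ has no s.s.p. vector $x$ with $x_0\ne0$;
- **(SR\*)** $V^\perp$ has no s.s.r. vector $y$ with $y_0=0$;
- **(SP\*)** $V^\perp$ has no s.s.p. vector $y$ with $y_0\neq0$.

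The duality theorem of [10] states that one of the two problems is solvable if (SR) or (SP) holds and, in addition, (SR\*) or (SP\*) holds.

We call a vector $y$ *balanced* if

$$y_i<0 \iff y_{n+i}<0\qquad (i=1,\dots,n), \tag{2.4}$$

and we write $\nu(y)$ for its number of negative pairs. The affine space $\{y\in V^\perp\mid y_0=1\}$ is partitioned into *cells* according to the sign pattern of $y$. Each cell is a relatively open polyhedron. The *index* of a balanced cell $C$ is

$$\mathrm{ind}\,C=\nu(C)-\dim C. \tag{2.5}$$

Homology is taken over an arbitrary fixed field, and $\beta_i$ denotes the $i$-th reduced Betti number. As usual, $\beta_{-1}$ is $1$ for the empty space and $0$ otherwise. A space is *acyclic* if all its $\beta_i$ vanish, so an acyclic space is nonempty and connected. Its Euler characteristic is $\chi=1+\sum_i(-1)^i\beta_i$.

**Theorem 2.1 (LCP Duality Formula) :** *Let $V$ be any linear subspace of $R^{2n+1}$, and let $c_k$ be the number of bounded balanced cells of $V^\perp$ of index $k$. Then*

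$$\sum_k c_k\,t^k=\sum_{i\ge-1}\beta_i(\mathrm{Sol}(V))\,t^{i+1}+(1+t)\,Q(t), \tag{2.6}$$

*where $Q$ is a Laurent polynomial with nonnegative integer coefficients.*

Setting $t=-1$ gives

$$\chi(\mathrm{Sol}(V))+\sum_k(-1)^kc_k=1. \tag{2.7}$$

This is what remains of the words "exactly one" when all hypotheses are dropped. If the solution set is finite, (2.7) gives the number of solutions from the dual side alone. In contrast with degree theory [7, Chapter 6], the solutions are counted without signs.

Comparing coefficients gives $\beta_i\le c_{i+1}$. Thus the primal problem is solvable if $c_0=0$, and its solution set has at most $c_1+1$ components.

We give three examples.

1. Fukuda and Terlaky observed that neither problem is solvable for $A=\begin{bmatrix}0&1\\0&1\end{bmatrix}$ and $b=(-1,-\frac12)^T$. The dual vectors with $y_0=1$ are $(1,\,0,\,-1-\frac s2,\,1-\frac s2,\,s)$, and they are balanced exactly for $-2<s<0$. This is one bounded cell of index $0$, and it accounts for the missing solution. For $b=(-1,-1)^T$ the only balanced cell is unbounded, and the solution set is a ray.

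2. For $A=-I$ and $b=(1,\dots,1)^T$ there are $2^n$ solutions. The bounded balanced cells are the $2^n-1$ faces of a simplex, all of index $1$.

3. For $V=\{x\mid x_0=x_1+\dots+x_{2n}\}$ the solution set is an $(n-1)$-sphere. There is one dual cell, the point $(1,-1,\dots,-1)$, and its index is $n$.

A balanced vector $y\in V^\perp$ with $y_0=1$ is either s.s.p. or a dual solution. This gives the following.

**Corollary 2.2 (One-Sided Duality Theorem) :** *If $V$ satisfies (SP) or (SP\*), then exactly one of the primal and dual problems is solvable. Under (SP\*), the set $\mathrm{Sol}(V)$ is acyclic whenever it is nonempty.*

For $V=V(A,b)$, the existence statement under (SP\*) can also be extracted from the quadratic programming argument of [8], and for row sufficient $A$ it is well known [12, 16]. The new points are the acyclicity and, in the next section, the extension to oriented matroids.

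The following theorem shows that balanced vectors are the exact obstruction to acyclicity for all feasible right-hand sides.

**Theorem 2.3 (Acyclic Solution Sets) :** *For a real $n\times n$ matrix $A$, the following statements are equivalent:*

(a) *there is no $u\in R^n$ with $\{i\mid u_i<0\}=\{i\mid (A^Tu)_i>0\}\neq\emptyset$;*

(b) *for every $b$ such that (1.1) is feasible, its solution set is acyclic;*

(c) *for every $b$ such that (1.1) is feasible, its solution set has Euler characteristic $1$.*

*Every row sufficient matrix satisfies these conditions, and every matrix satisfying them has nonnegative principal minors.*

Here $A$ is *row sufficient* if $u_i(A^Tu)_i\le0$ for all $i$ implies that all these products vanish, and *column sufficient* if $A^T$ is row sufficient. The matrix $\begin{bmatrix}0&0\\-1&0\end{bmatrix}$ satisfies (a) but is neither.

All three statements are proved in the next section.

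## 3 Oriented Matroids and Balanced Covectors

Let $E_{2n}$ be a set of $n$ pairs $\{e,\bar e\}$, and let $\hat E_{2n}=E_{2n}\cup\{g\}$. Let $M=(\hat E_{2n},\mathcal F)$ be an oriented matroid, with set of vectors $\mathcal F$ and set of covectors $\mathcal F^*$. Each of these sets contains $\mathbf 0$ and is closed under negation and under the composition $X\circ X'$. Each also satisfies the elimination axiom (OM4) of [10]. We make no assumption on the rank of $M$ or on the existence of a complementary basis.

Write $X\preceq X'$ if $X_e\in\{0,X'_e\}$ for all $e$. Topological statements about a set of signed vectors refer to its order complex with respect to $\preceq$.

Let $\mathrm{Sol}(M)$ be the set of nonnegative $X\in\mathcal F$ with $X_g=+$ and $X_eX_{\bar e}=0$ for all $e$. The notions s.s.p. and balanced, the number $\nu$, and the conditions (SP) and (SP\*) carry over to signed vectors, with $g$ in place of the index $0$.

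We use two standard facts on oriented matroids; see [3, Corollary 3.4.6 and Theorem 4.3.3].

**Property 3.1.**

(1) *For each $S\subseteq E_{2n}$, exactly one of the following exists: a nonnegative $X\in\mathcal F$ with $X_g=+$ and support in $S\cup\{g\}$; a covector $Y\in\mathcal F^*$ with $Y_g=+$ and $Y_e\ge0$ for all $e\in S$.*

(2) *The set $\mathcal F^*\setminus\{\mathbf 0\}$ is the face poset of a regular cell decomposition of a sphere.*

We also use the following facts from topology; see [2] and [3, Section 4.7].

**Property 3.2.**

(1) (Quillen's fibre lemma) *An order-preserving map $\pi:P\to P'$ of finite posets is a homotopy equivalence if $\{p\mid\pi(p)\preceq p'\}$ is contractible for every $p'\in P'$.*

(2) (Alexander duality) *Let $K$ be a subcomplex of a regular cell decomposition of the $d$-sphere, and let $P$ be the poset of nonempty cells not in $K$. Then $\beta_i(P)=\beta_{d-1-i}(K)$ for all $i$.*

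Let $\dim Y$ be the dimension of the cell of a nonzero covector $Y$. A covector $Y$ with $Y_g=+$ is *bounded* if there is no nonzero covector $Z\preceq Y$ with $Z_g=0$. The *index* of a balanced covector is $\nu(Y)-\dim Y$.

**Theorem 3.3 (OMCP Duality Formula) :** *Let $M=(\hat E_{2n},\mathcal F)$ be any oriented matroid, and let $c_k$ be the number of its bounded balanced covectors of index $k$. Then*

$$\sum_k c_k\,t^k=\sum_{i\ge-1}\beta_i(\mathrm{Sol}(M))\,t^{i+1}+(1+t)\,Q(t), \tag{3.8}$$

*where $Q$ is a Laurent polynomial with nonnegative integer coefficients.*

**Corollary 3.4.** *If $M$ satisfies (SP) or (SP\*), then exactly one of $\mathrm{Sol}(M)$ and $\mathrm{Sol}(M^*)$ is nonempty. Under (SP\*), the set $\mathrm{Sol}(M)$ is acyclic whenever it is nonempty.*

The proof needs two lemmas. For $S\subseteq E_{2n}$, let

$$\mathcal H_S=\{Y\in\mathcal F^*\mid Y_g=+,\ Y_e\ge0\text{ for all }e\in S\}, \tag{3.9}$$

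and let $\mathcal B_S$ be the set of bounded members of $\mathcal H_S$. Every nonzero covector below a member of $\mathcal B_S$ is again in $\mathcal B_S$. Hence $\mathcal B_S$ is a regular cell complex. The first lemma is a variant of the known contractibility of the bounded complex $\mathcal B_\emptyset$ [3, Section 4.5].

**Lemma 3.5.** *If $\mathcal H_S\ne\emptyset$, then $\mathcal B_S$ is acyclic.*

**Proof.** We first show that $\mathcal H_S$ is contractible. The pairing plays no role here, and we use induction on the number of elements outside $S\cup\{g\}$. If there is none, the composition of all members of $\mathcal H_S$ is its greatest element.

Otherwise take $e\notin S\cup\{g\}$. Dropping the coordinate $e$ defines an order-preserving map $\pi$ from $\mathcal H_S$ onto the corresponding set $\mathcal H'_S$ of $M\backslash e$. Fix $W\in\mathcal H_S'$, and put
$$P=\{Y\in\mathcal H_S\mid \pi(Y)\preceq W\}.$$
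If two of $(W,+)$, $(W,0)$, $(W,-)$ are covectors, then so is the third. This follows from elimination, or from $(W,0)\circ(-(W,s))=(W,-s)$. So there are two cases.

*Case 1. $W$ has one preimage $Y^0$.* For $Y\in P$, the covector $Y\circ Y^0$ is a preimage of $W$, and hence equals $Y^0$. Thus $Y\preceq Y^0$, and $P$ has a greatest element.

*Case 2. $W$ has three preimages.* Then $P$ is the union of its parts below $(W,+)$ and below $(W,-)$, and these meet in the part below $(W,0)$. Every chain of $P$ lies in one of the first two parts, and all three parts are cones.

In both cases $P$ is contractible. By Property 3.2 (1) and induction, so is $\mathcal H_S$.

Now let $Y\in\mathcal H_S$ be unbounded, and let $Y^\infty$ be the composition of all covectors $Z\preceq Y$ with $Z_g=0$. Then $\mathbf 0\neq Y^\infty\prec Y$. The members of $\mathcal H_S$ strictly below $Y$ are the cells of the boundary sphere of $Y$ which are not in the closed cell $Y^\infty$. By Property 3.2 (2), they form an acyclic poset.

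Remove the unbounded covectors from $\mathcal H_S$ one at a time, in order of decreasing dimension. Each is maximal when it is removed, and its link is the acyclic poset just described. By the Mayer–Vietoris sequence, the homology never changes. What remains is $\mathcal B_S$. ∎

Let $\Delta$ be the simplicial complex of all *complementary* subsets of $E_{2n}$, that is, those containing no pair. It is the boundary of the cross-polytope, an $(n-1)$-sphere. Consider its subcomplex

$$K=\{S\in\Delta\mid \mathcal H_S\neq\emptyset\}. \tag{3.10}$$

If $\mathcal H_\emptyset=\emptyset$, then $K$ has no members, not even the empty set, and all its reduced homology is zero.

**Lemma 3.6.** *For all $i$, we have $\beta_i(\mathrm{Sol}(M))=\beta_{n-2-i}(K)$.*

**Proof.** If $K$ has no members, Property 3.1 (1) gives a solution with support $\{g\}$. This is the least element of $\mathrm{Sol}(M)$, so both sides vanish.

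Otherwise, map each solution to its support in $E_{2n}$. By Property 3.1 (1), this is an order-preserving map into $\Delta\setminus K$. For $S\in\Delta\setminus K$, the solutions supported in $S\cup\{g\}$ form a nonempty set, and their composition is its greatest element. So the map is a homotopy equivalence by Property 3.2 (1). Now apply Property 3.2 (2) to $K\subseteq\Delta$. ∎

**Proof of Theorem 3.3.** Take the tensor product of the cellular chain complex of $\mathcal B_\emptyset$ with the augmented chain complex of $\Delta$, the latter graded by cardinality. Let $\mathcal C$ be the span of the basis elements

$$Y\otimes S\qquad\text{with } S\in\Delta \text{ and } Y\in\mathcal B_S. \tag{3.11}$$

The condition $Y\in\mathcal B_S$ is preserved on passing to a face of $Y$ or to a subset of $S$. Hence $\mathcal C$ is a finite double complex, in which $Y\otimes S$ has total degree $\dim Y+|S|$. We compute its homology in two ways.

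First take homology in the direction of $Y$. For fixed $S$ we obtain the homology of $\mathcal B_S$. It is zero if $S\notin K$. If $S\in K$, it is one-dimensional and lies in degree $0$, by Lemma 3.5. The resulting complex is the augmented chain complex of $K$. With Lemma 3.6, this gives

$$\dim H_m(\mathcal C)=\beta_{m-1}(K)=\beta_{n-m-1}(\mathrm{Sol}(M)). \tag{3.12}$$

Next take homology in the direction of $S$. For fixed $Y$ we obtain the reduced homology of the complex of complementary subsets of $\{e\mid Y_e\ge0\}$. This complex is a join with one factor for each pair. The factor consists of two points, one point or no point, according as $Y$ has no, one or two negative entries on the pair.

If $Y$ is not balanced, the join is a cone and contributes nothing. If $Y$ is balanced, the join is a sphere of dimension $n-\nu(Y)-1$. It then contributes one generator, of total degree
$$\dim Y+n-\nu(Y)=n-\mathrm{ind}\,Y.$$
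So the first page of this spectral sequence has dimension $c_{n-m}$ in total degree $m$.

Give total degree $m$ the weight $t^{n-m}$. Then the first page has generating function $\sum_k c_kt^k$. By (3.12), the limit has generating function $\sum_i\beta_i(\mathrm{Sol}(M))t^{i+1}$. A differential of rank $r$ from degree $m$ to degree $m-1$ lowers the generating function by $r(1+t)t^{n-m}$. Summing over all differentials gives (3.8). ∎

**Proof of Corollary 3.4.** By orthogonality, the two solution sets are not both nonempty. Assume (SP\*), and let $Y$ be a balanced covector with $Y_g=+$. All products $Y_eY_{\bar e}$ are nonnegative, so by (SP\*) they all vanish. Then $Y$ has no negative pair, and therefore $Y\in\mathrm{Sol}(M^*)$.

Thus, if $\mathrm{Sol}(M^*)$ is empty, all $c_k$ are zero, and $\mathrm{Sol}(M)$ is acyclic by (3.8). For (SP), apply this argument to $M^*$. ∎

**Proof of Theorem 2.1 and Corollary 2.2.** Let $M$ be the oriented matroid of sign patterns of $V$. The cells of $V^\perp$ correspond to the covectors with $Y_g=+$, with the same dimensions. A cell is unbounded exactly when its closure has a nonzero recession direction, that is, when its covector is unbounded.

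For $X\in\mathrm{Sol}(M)$, the solutions in $V$ with sign pattern $\preceq X$ form a convex polyhedron, and the members of $\mathrm{Sol}(M)$ below $X$ form a cone. These two families cover $\mathrm{Sol}(V)$ and $\mathrm{Sol}(M)$, and they have the same nerve. Every nonempty intersection is convex in the first family and has a greatest element in the second. By the nerve theorem [2], the two spaces are homotopy equivalent. Now apply Theorem 3.3 and Corollary 3.4. ∎

For Theorem 2.3 we use the following result of Lawrence [15]; see also [1, Section IV.1]. *A linear relation among the indicator functions of finitely many polyhedral cones also holds among the indicator functions of their dual cones.* We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement.

**Proof of Theorem 2.3.** (a) ⇒ (b). By (2.3) and (a), every balanced $y\in V(A,b)^\perp$ with $y_0=1$ is nonnegative. If (1.1) is feasible, no such $y$ exists, by orthogonality. So all $c_k$ vanish, and Theorem 2.1 applies.

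(b) ⇒ (c) is immediate.

(c) ⇒ (a). Let $a_1,\dots,a_{2n}$ be the columns of $[-A\ \ I]$, and let $C(S)$ be the cone generated by the $a_e$ with $e\in S$. For $S\in\Delta$, we have $S\notin K$ if and only if $b\in C(S)$. Lemma 3.6 gives
$$\chi(\mathrm{Sol}(V(A,b)))=1-\sum_{S\in K}(-1)^{n-|S|}.$$
The corresponding sum over all of $\Delta$ is $(2-1)^n=1$. Hence (c) says that

$$\sum_{S\in\Delta}(-1)^{n-|S|}\,[\,b\in C(S)\,]=[\,b\in C(E_{2n})\,]\qquad\text{for all } b. \tag{3.13}$$

Pass to the dual cones, and evaluate at $u\in R^n$. With $y_e=u^Ta_e$, the left side factors, and we obtain

$$\prod_{i=1}^n\big([\,y_i\ge0\,]+[\,y_{n+i}\ge0\,]-1\big)=[\,y_e\ge0\text{ for all }e\,]. \tag{3.14}$$

If $u$ violated (a), the left side would be $\pm1$ and the right side would be $0$. This proves (a).

A vector $u$ violating (a) has $u_i(A^Tu)_i\le0$ for all $i$, with strict inequality for some $i$. So row sufficient matrices satisfy (a).

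Finally, suppose $A$ has a negative principal minor. The corresponding submatrix of $A^T$ has a negative real eigenvalue. Hence there is $u\ne0$ with $u_i(A^Tu)_i<0$ whenever $u_i\neq0$. Choose such a $u$ with maximal support. If $u_j=0$ and $(A^Tu)_j\neq0$, a small change of $u_j$ would enlarge the support. So $u$ and $-A^Tu$ have the same sign pattern, and one of $u$ and $-u$ violates (a). ∎

## 4 Sign Reversal and Good Characterizations

In this section $V$ is given as the kernel of a rational matrix. Under (SP) or (SP\*), Corollary 2.2 shows that the primal problem is solvable exactly when $V$ has a nonnegative vector with $x_0=1$. This can be decided by linear programming. We now turn to the other two conditions.

We say that a condition *gives a good characterization* if there is a polynomial-time verifier with the following property: for every $V$ satisfying the condition, $\mathrm{Sol}(V)$ is empty if and only if the verifier accepts some certificate of polynomial size. The verifier need not check the condition.

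Condition (SR) looks promising. It is the subspace form of column sufficiency, and it makes $\mathrm{Sol}(V)$ convex. Nevertheless we have the following.

**Theorem 4.1 (Hardness under (SR)) :** *From a 3-CNF formula $\varphi$ one can construct in polynomial time a rational subspace $V_\varphi$ such that*

(1) *$\mathrm{Sol}(V_\varphi)\neq\emptyset$ if and only if $\varphi$ is satisfiable;*

(2) *if $\varphi$ has at most one satisfying assignment, then $V_\varphi$ has neither an s.s.r. vector nor an s.s.p. vector with $x_0=0$.*

**Proof.** We use the lifted variables of Sherali and Adams [18]. Let $\varphi$ have variables $1,\dots,k$, and let $T$ range over the sets of at most four variables. Let $\Lambda$ be the linear space of real arrays $\lambda(T,\alpha)$, $\alpha\in\{0,1\}^T$, satisfying

$$\lambda(T,\alpha)=0\quad\text{if $\alpha$ falsifies a clause whose variables lie in }T, \tag{4.15}$$

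$$\lambda(T',\alpha')=\sum_{\alpha:\ \alpha|_{T'}=\alpha'}\lambda(T,\alpha)\quad\text{for } T'\subseteq T. \tag{4.16}$$

Write $\lambda_T$ for the vector $\lambda(T,\cdot)$. Its entries sum to the number $\lambda_\emptyset$.

There is one complementary pair for each nonempty $T$ and each ordered pair $\alpha\neq\beta$ in $\{0,1\}^T$. For $\lambda,\mu\in\Lambda$ with $\lambda_\emptyset=\mu_\emptyset$, define a vector $x$ by putting $x_0=\lambda_\emptyset$ and giving the pair $(T,\alpha,\beta)$ the two entries

$$\lambda(T,\alpha),\qquad \mu(T,\beta). \tag{4.17}$$

These vectors form $V_\varphi$. There are $O(k^4)$ pairs, and a defining matrix is obtained by Gaussian elimination.

(1) Given a satisfying assignment $p$, let $\lambda_T=\mu_T$ be the unit vector at $p|_T$. This defines a solution.

Conversely, in a solution $\lambda_T$ and $\mu_T$ are probability vectors with $\lambda(T,\alpha)\mu(T,\beta)=0$ for $\alpha\ne\beta$. So both are the unit vector at one point $\alpha^T$. By (4.16), the $\alpha^T$ are the restrictions of a single assignment. By (4.15), this assignment satisfies $\varphi$.

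(2) Let $x\in V_\varphi$ with $x_0=0$ be s.s.r. or s.s.p. Replacing $\mu$ by $-\mu$ if necessary, we may assume that it is s.s.r. We construct two satisfying assignments.

Call $T$ *active* if $\lambda_T\neq0$ and $\mu_T\neq0$. For active $T$, both vectors have sum zero, so both have positive and negative entries. If $\lambda(T,\alpha)>0$ and $\mu(T,\beta)>0$, then $\alpha=\beta$, since otherwise (4.17) has a positive product. Hence each of the two vectors has exactly one positive entry, at a common point $\alpha^T$. In the same way, each has exactly one negative entry, at a common point $\beta^T$. Thus

$$\lambda_T\text{ and }\mu_T\text{ are positive multiples of } \mathbf e_{\alpha^T}-\mathbf e_{\beta^T}, \tag{4.18}$$

where $\mathbf e_\alpha$ is the unit vector at $\alpha$.

Some product of $x$ is nonzero, so there is an active set $T_0$. Choose a variable $j$ on which $\alpha^{T_0}$ and $\beta^{T_0}$ differ. By (4.16) and (4.18), the set $\{j\}$ is active. By (4.16) again, every $T$ containing $j$ is active. For $j\in T'\subseteq T$, comparison of (4.16) with (4.18) gives
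$$\alpha^T|_{T'}=\alpha^{T'},\qquad \beta^T|_{T'}=\beta^{T'}.$$

Define $p_i=\alpha^{\{i,j\}}_i$ and $p'_i=\beta^{\{i,j\}}_i$ for $i=1,\dots,k$. Then $p|_T=\alpha^T$ and $p'|_T=\beta^T$ whenever $j\in T$.

For any clause, let $T$ consist of its variables and $j$. The entries $\lambda(T,\alpha^T)$ and $\lambda(T,\beta^T)$ are nonzero, so by (4.15) both $p$ and $p'$ satisfy the clause. Since $p_j\ne p'_j$, the formula has two satisfying assignments. ∎

**Corollary 4.2.** *Consider arbitrary rational subspaces $V$.*

(1) *Condition (SR) gives no good characterization unless $\text{co-NP}\subseteq\text{NP/poly}$. Solvability under (SR) cannot be decided in polynomial time unless $\text{NP}=\text{RP}$.*

(2) *Condition (SR\*) gives no good characterization unless $\text{NP}=\text{co-NP}$.*

The inclusion in (1) would collapse the polynomial hierarchy [21].

**Proof.** (1) Valiant and Vazirani [20] give a randomized polynomial-time map on formulas, which can be taken to be in 3-CNF. It always preserves unsatisfiability. With at least inverse polynomial probability, it sends a satisfiable formula to one with exactly one satisfying assignment. Together with Theorem 4.1, this proves the second assertion.

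For the first, repeat the map polynomially many times. By a union bound, we can fix as advice a choice of random bits for which every satisfiable formula of the given length has a uniquely satisfiable image. If $\varphi$ is unsatisfiable, then for every image $\psi$ the subspace $V_\psi$ satisfies (SR) and has a certificate. If $\varphi$ is satisfiable, then some $V_\psi$ satisfies (SR) and is solvable, so it has no certificate. Hence unsatisfiability is in NP/poly.

(2) We use the reduction of Chung [6]. The equation $a^Tz=c$ has a solution $z\in\{0,1\}^k$ exactly when the LCP
$$w_i=1-z_i\ \ (i\le k),\qquad w_{k+1}=a^Tz-c-z_{k+1},\qquad w_{k+2}=c-a^Tz-z_{k+2}$$
is solvable. Its matrix $A$ is lower triangular with diagonal entries $-1$. If $j$ is the largest index with $u_j\ne0$, then $u_j(-A^Tu)_j=u_j^2>0$. By (2.3), condition (SR\*) holds. ∎

The construction also determines the complexity of a rectangular version of the $P$-matrix problem. For $m\times n$ matrices $G$ and $H$, put $f(v)=Gv^++Hv^-$, where $v^+$ and $v^-$ are the positive and negative parts of $v$. For $G=-A$ and $H=I$, the map $f$ is injective exactly when $A$ is a $P$-matrix, and it is then onto [7].

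**Corollary 4.3.** *Let $G$, $H$ and $c$ be rational, with the promise that $f$ is injective. Deciding whether $f(v)=c$ has a solution is equivalent, under polynomial-time many-one reductions, to deciding satisfiability of 3-CNF formulas promised to have at most one satisfying assignment.*

**Proof.** Restrict $V_\varphi$ to $\lambda=\mu$, and write the resulting subspace as the kernel of $[-c\ \ G\ \ H]$. Statement (1) of Theorem 4.1 remains true.

Suppose $f(v)=f(\tilde v)$ with $v\neq\tilde v$. Then $(0,\,v^+-\tilde v^+,\,v^--\tilde v^-)$ is a nonzero vector of the subspace, and all its products are nonpositive. Some $\lambda_T$ is nonzero with sum zero, so one product is negative. The vector is therefore s.s.r. By Theorem 4.1 (2), $f$ is injective whenever $\varphi$ has at most one satisfying assignment.

Conversely, if $f$ is injective, then the set $\{i\mid v_i>0\}$ of a solution is unique. Whether a given set arises in this way can be checked by linear programming. The parsimonious form of Cook's theorem yields the required formula. ∎

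## 5 Concluding Remarks

The four conditions of [10] look symmetric, but they have different strength. Each of (SP) and (SP\*) implies the duality theorem alone. Conditions (SR) and (SR\*) imply it together, by [10], and neither gives a good characterization alone unless the polynomial hierarchy collapses. We have not derived the case of (SR) and (SR\*) together from the duality formula.

The subspaces of Theorem 4.1 have small dimension and are not of the form $V(A,b)$. The theorem therefore concerns the general subspaces allowed in [10], and makes no claim about square column sufficient matrices. It would be interesting to know whether hardness persists when $\dim V=n$. This would be the dimension of the dual problem of (1.1).

Our proof of Theorem 3.3 gives no pivot rule. One may ask for a method of criss-cross type which, in any oriented matroid, ends with either a solution or a balanced covector.

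Finally, the matrices of Theorem 2.3 lie between the row sufficient matrices and the $P_0$-matrices whose feasible problems are all solvable. We have not settled whether the second inclusion is an equality. Equality would give the conjecture of Jones and Gowda, with acyclicity in place of connectedness.
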